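# A Short Proof of the Limit Theorem for Empirical Likelihood-Based Constrained Local Quadratic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma (2011) uses empirical likelihood to impose bounds on a regression function and its first two derivatives. The main theorem of that paper states that the resulting constrained local quadratic (CLQ) estimator is first-order equivalent to the unconstrained estimator and is asymptotically normal. We give a short, self-contained proof that involves no expansion of the likelihood or of its Lagrange multipliers. Under the original kernel, smoothness and bandwidth assumptions, the two estimators are exactly equal with probability tending to one whenever the true values satisfy the bounds strictly. The stated normal limit holds if and only if the bounds hold strictly and the errors satisfy a local Lindeberg condition, for which a moment of order 5/2 suffices. Two counterexamples show that neither requirement follows from the hypotheses as originally printed. The proof therefore covers every case in which the original theorem is true.

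**Key Words:** Constrained Nonparametric Regression, Empirical Likelihood, Derivative Estimation, Lindeberg Condition.

**JEL Classification Numbers:** C13, C14.

## 1 Introduction

Economic theory often supplies bounds on a function and its derivatives without supplying a functional form. For instance, a call price must be decreasing and convex in the strike. A kernel estimate may violate such bounds, and one would like to enforce them without changing its large-sample behavior.

Hall and Huang (2001) obtain monotone kernel estimates by reweighting the observations, and Racine, Parmeter and Du (2009) extend the method to more general restrictions. Ma (2011) lets empirical likelihood (EL) choose the weights at each location, so that a function and two derivatives are constrained jointly. The main result there, Theorem 2, says that this CLQ estimator is first-order equivalent to the ordinary local quadratic (LQ) estimator and has the same normal limit. The only proof we know is the original one, which follows the program of Qin and Lawless (1994). It introduces a second saddlepoint problem, finds the limits of six sample second moments, bounds the Lagrange multiplier, localizes the optimizer, and linearizes six first order conditions.

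In this paper we show that all five steps can be omitted. The LQ estimator solves the estimating equations with uniform weights, and no other weights have as large a likelihood. Hence it *is* the CLQ estimator whenever it obeys the bounds. What remains is one least squares calculation, which we carry out in full.

The ingredients are known. That exactly identified estimating equations lead to uniform EL weights is standard (Qin and Lawless, 1994). Hall and Huang (2001) show that their reweighting eventually leaves the estimate unchanged when the regression is strictly monotone, and Garg (2026, Theorem 2.2) uses the same feasibility argument for an ordered pair of means. Remarks 1 and 9 of Ma (2011) give this reasoning informally, but the proof there takes the longer route. The least squares calculation is the usual one for local polynomials (Fan and Gijbels, 1996). Our contribution is to assemble these ideas into a complete proof and to determine exactly when the theorem holds.

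The last point matters because the theorem, read literally, is false in two situations. The first is that of a true value lying on a bound. The original proof treats only nonbinding constraints, and nonstandard limits on a boundary are familiar from El Barmi (1996) and Andrews (1999). The second is that of errors whose conditional tails become too heavy near the point of estimation, which an unconditional moment of order $s<5/2$ does not exclude. The two conditions that we use to exclude these situations are necessary as well as sufficient, so they cost no generality.

Section 2 defines the estimators and gives the finite-sample identity. Section 3 states the limit theorem. Section 4 discusses option prices and the two counterexamples, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 The Constrained Local Quadratic Regression Problem

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $X$ has density $f$ and
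$$Y=m(X)+\varepsilon,\qquad \varepsilon=\sigma(X)u,\qquad E(u|X)=0,\qquad Var(u|X)=1.$$
We fix a point $x$ and estimate $\theta=(\theta_0,\theta_1,\theta_2)^\intercal=(m(x),m'(x),m''(x)/2)^\intercal$.

### 2.1 The Unconstrained Estimator

For a kernel $K$ and a bandwidth $h$, put
$$Z_i=\frac{X_i-x}{h},\quad K_i=K(Z_i),\quad r(z)=(1,z,z^2)^\intercal,\quad r_i=r(Z_i),\quad H=diag(1,h,h^2),$$
$$S_n=\frac1{nh}\sum_{i=1}^nK_ir_ir_i^\intercal,\qquad D_n=\det S_n .$$
The entries of $S_n$ are the sums $s_k=(nh)^{-1}\sum_iK_iZ_i^k$, $0\le k\le4$. When $D_n\neq0$, the LQ estimator $\widehat\beta$ is given by
$$H\widehat\beta=S_n^{-1}\,\frac1{nh}\sum_{i=1}^nK_ir_iY_i. \tag{1}$$
When $D_n=0$ we set $\widehat\beta=0$.

### 2.2 Empirical Likelihood under Inequality Constraints

The weights of Ma (2011, Section 2.1), written as a vector, are
$$(W_{0i},W_{1i},W_{2i})^\intercal=K_i\,\mathrm{adj}(S_n)\,r_i,$$
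where $\mathrm{adj}$ denotes the adjugate. The estimating function $U_i(\beta)\in\mathbb R^3$ has components
$$U_{ji}(\beta)=W_{ji}\left[Y_i-(X_i-x)^j\beta_j\right],\qquad j=0,1,2.$$
The restrictions define a fixed nonempty box $B=\{\beta\in\mathbb R^3:\underline b_j\le\beta_j\le\overline b_j,\ j=0,1,2\}$, whose bounds may be infinite.

The CLQ estimator $\widetilde\beta$ has two formulations. In the first, it maximizes over $B$ the likelihood ratio
$$L(\beta)=\max\Big\{\prod_{i=1}^nnp_i\ :\ p_i\ge0,\ \sum_{i=1}^np_i=1,\ \sum_{i=1}^np_iU_i(\beta)=0\Big\}, \tag{2}$$
with $L(\beta)=0$ if no weights qualify. In the second, which is problem (9) of Ma (2011), it minimizes over $B$ the function
$$l(\beta)=\sup_{\lambda\in\Lambda(\beta)}\sum_{i=1}^n\log\left(1+\lambda^\intercal U_i(\beta)\right), \tag{3}$$
where $\Lambda(\beta)=\{\lambda\in\mathbb R^3:1+\lambda^\intercal U_i(\beta)\ge1/n\text{ for all }i\}$.

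Our results hold for either formulation and for any measurable choice of optimizer. If $D_n=0$ or no optimizer exists, $\widetilde\beta$ may be any point of $B$. Thus $\widetilde\beta\in B$ always.

**Lemma 1** *If $D_n\ne0$ and $\widehat\beta\in B$, then $\widehat\beta$ is the unique maximizer of $L$ on $B$ and the unique minimizer of $l$ on $B$. In particular, $\widetilde\beta=\widehat\beta$.*

**Remark 1** *Lemma 1 is deterministic and concerns the global optimum. It therefore settles existence, uniqueness and location of the estimator at once.*

## 3 Asymptotic Analysis

We begin with the hypotheses of Theorem 2 of Ma (2011).

**Assumption 1** *$K$ is a bounded, symmetric probability density that vanishes outside $[-1,1]$.*

**Assumption 2** *Near $x$, the functions $f$ and $\sigma$ are of class $C^2$ and $m$ is of class $C^3$. Both $f(x)$ and $\sigma(x)$ are positive.*

**Assumption 3** *The bandwidth satisfies $h\to0$, $nh^5\to\infty$ and $nh^7\to0$.*

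**Assumption 4** *$Y$ has a finite absolute moment of some order $s>2$.*

Write
$$\mu_k=\int z^kK(z)\,dz,\qquad S=\int rr^\intercal K,\qquad S^*=\int rr^\intercal K^2,\qquad V=S^{-1}S^*S^{-1}.$$
These three matrices are positive definite, because a nonzero polynomial has finitely many roots. With $\kappa=(0,\mu_4/\mu_2,0)^\intercal$, the two conclusions of the original theorem are
$$\widetilde\beta_j=\widehat\beta_j+o_p\left((nh^{1+2j})^{-1/2}+h^{3-j}\right),\qquad j=0,1,2, \tag{4}$$
and
$$\sqrt{nh}\,H\Big(\widetilde\beta-\theta-\frac{h^2}{6}m'''(x)\kappa\Big)\xrightarrow{d}N\Big(0,\frac{\sigma^2(x)}{f(x)}V\Big). \tag{5}$$

Let $\eta_i=K_i\varepsilon_i$. The validity of (4) and (5) together turns on two conditions.

**Condition I (interior)** *$\underline b_j<\theta_j<\overline b_j$ for $j=0,1,2$.*

**Condition L (Lindeberg)** *For every $\delta>0$,*
$$\Delta_n(\delta):=\frac1hE\left[\eta_1^2\,1\{|\eta_1|>\delta\sqrt{nh}\}\right]\to0.$$

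**Lemma 2** *Let $\xi_n=(nh)^{-1/2}\sum_{i=1}^nr_i\eta_i$. Under Assumptions 1–3, we have $P(D_n\ne0)\to1$, $Var(\xi_n)\to\sigma^2(x)f(x)S^*$, and*
$$\sqrt{nh}\,H(\widehat\beta-\theta)=(f(x)S)^{-1}\xi_n+o_p(1)=O_p(1). \tag{6}$$

**Theorem 1** *Let Assumptions 1–3 hold.*

*(a) Under Condition I, $P(\widetilde\beta=\widehat\beta)\to1$. In particular, (4) holds.*

*(b) The limit (5) holds if and only if Conditions I and L both hold.*

Thus the conclusions of the original theorem hold together exactly when Conditions I and L do. Part (a) is stronger than (4), and neither part uses Assumption 4. Moments enter only as a way of checking Condition L.

**Corollary 1** *Let Assumptions 1–3 and Condition I hold. Then (4) and (5) hold in each of the following cases:*

*(i) $E|Y|^{5/2}<\infty$;*

*(ii) for some $s>2$, $E(|Y|^s\,|\,X=t)$ is bounded for $t$ near $x$;*

*(iii) Assumption 4 holds and $u$ is independent of $X$.*

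**Remark 2** *The matrix $V$ is the one displayed by Ma (2011). Put $D=\mu_2(\mu_4-\mu_2^2)$ and*
$$q(z)=\left(\mu_2(\mu_4-\mu_2z^2),\ (\mu_4-\mu_2^2)z,\ \mu_2(z^2-\mu_2)\right)^\intercal.$$
*Since $\mu_1=\mu_3=0$, multiplication gives $Sq(z)=Dr(z)$. Hence $V=D^{-2}\int qq^\intercal K^2$, and this integral, expanded entry by entry, is the matrix called $V_U$ there.*

## 4 Application to Option Prices, and Two Counterexamples

### 4.1 The No-Arbitrage Bounds

Let $C(x)=d\,E^*(A-x)^+$ be the price of a call with strike $x>0$. Here $d>0$ is the discount factor, and the terminal asset price $A$ has a finite mean and a state-price density $f^*$ that is continuous and positive on $(0,\infty)$. Since $A$ falls on each side of $x$ with positive probability,
$$d\max(0,E^*A-x)<C(x)<d\,E^*A,\qquad -d<C'(x)=-d\,P^*(A>x)<0,\qquad C''(x)=d\,f^*(x)>0.$$
All the no-arbitrage bounds are therefore strict, and Condition I holds.

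### 4.2 Failure of the Theorem as Printed

In both examples $x=0$, $X$ is uniform on $[-1,1]$, $m\equiv0$ and $\sigma\equiv1$. Assumptions 1–4 hold and $\theta\in B$.

**Example 1 (a true value on a bound).** Let $Y$ be standard normal and independent of $X$, and impose convexity only, so that $B=\{\beta:\beta_2\ge0\}$. Take any admissible $K$ and $h$. Condition I fails, so (5) fails by Theorem 1(b).

Conclusion (4) fails too. Corollary 1, applied with the box $\mathbb R^3$, shows that $\sqrt{nh^5}\,\widehat\beta_2$ has a nondegenerate centered normal limit. Since $\widetilde\beta_2\ge0$,
$$\liminf_nP\left(\sqrt{nh^5}\,(\widetilde\beta_2-\widehat\beta_2)\ge1\right)\ge\lim_nP\left(\sqrt{nh^5}\,\widehat\beta_2\le-1\right)>0.$$
But (4) and $nh^7\to0$ would give $\sqrt{nh^5}\,(\widetilde\beta_2-\widehat\beta_2)=o_p(1)$.

**Example 2 (a moment of order below 5/2).** Fix $s\in(2,5/2)$ and choose $a$ with $2<a<\min\{4,1/(s-2)\}$. Given $X=t\ne0$, let $Y$ take each of the values $\pm|t|^{-a}$ with probability $|t|^{2a}/2$, and let $Y=0$ otherwise. The conditional mean is $0$, the conditional variance is $1$, and
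$$E|Y|^s=\int_0^1t^{-a(s-2)}dt<\infty .$$
Take $B=[-1,1]^3$, any admissible $K$, and $h=n^{-1/(a+3)}$. Then Condition I holds, $nh^5=h^{2-a}\to\infty$ and $nh^7=h^{4-a}\to0$.

The expected number of observations with $|X_i|\le h$ and $Y_i\ne0$ is
$$n\int_0^ht^{2a}dt=\frac{h^{a-2}}{2a+1}\to0 .$$
Hence $P(\widehat\beta=0)\to1$, and $P(\widetilde\beta=0)\to1$ by Theorem 1(a). The left side of (5) converges in probability to zero, so (5) fails. The exponent $5/2$ in Corollary 1(i) therefore cannot be lowered.

## 5 Conclusions

Under the original regularity assumptions, and when the true values satisfy the bounds strictly, the CLQ estimator at a fixed point equals the LQ estimator with probability tending to one. Its normal limit is then a consequence of the central limit theorem for one sum of independent vectors, and holds exactly when Condition L does. When a true value lies on a bound, the stated normal limit fails. We have not derived the limit in that case.

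## Appendix A: Proofs

Apart from textbook facts, we use only the following form of the Lindeberg–Feller theorem (Kallenberg, 2002, Theorem 5.12).

*For each $n$, let $\zeta_{n1},\dots,\zeta_{nn}$ be i.i.d. with mean zero, and suppose that $nE\zeta_{n1}^2\to v\in(0,\infty)$. Then $\sum_i\zeta_{ni}\xrightarrow{d}N(0,v)$ if and only if $nE[\zeta_{n1}^21\{|\zeta_{n1}|>\delta\}]\to0$ for every $\delta>0$.*

### Proof of Lemma 1

**Proof.** Since $\mathrm{adj}(S_n)=D_nS_n^{-1}$, the definition of the weights and (1) give
$$\frac1{nh}\sum_iW_{ji}(X_i-x)^j=h^jD_n,\qquad \frac1{nh}\sum_iW_{ji}Y_i=h^jD_n\widehat\beta_j .$$
Therefore $\sum_iU_i(\beta)=nhD_nH(\widehat\beta-\beta)$, which vanishes if and only if $\beta=\widehat\beta$.

In (2), the arithmetic–geometric mean inequality gives $\prod_inp_i\le1$, with equality only for uniform weights. So $L(\beta)\le1$, with equality if and only if $\sum_iU_i(\beta)=0$.

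In (3), the sum is concave in $\lambda$. At $\lambda=0$ it has value $0$ and gradient $\sum_iU_i(\beta)$. This point is interior to $\Lambda(\beta)$, because $D_n\neq0$ forces $n>1$. So $l(\beta)\ge0$, with equality if and only if $\sum_iU_i(\beta)=0$.

In both formulations $\widehat\beta$ is the unique optimizer over $\mathbb R^3$, and hence over any set that contains it. ■

### Proof of Lemma 2

**Proof.** Let $g$ be bounded, measurable and zero outside $[-1,1]$, and let $\phi$ be continuous at $x$. A change of variables and dominated convergence give
$$\frac1hE[g(Z_1)\phi(X_1)]=\int g(z)\,(\phi f)(x+hz)\,dz\to\phi(x)f(x)\int g. \tag{7}$$

With $\phi=1$, this yields $Es_k\to f(x)\mu_k$ and $Var(s_k)\le(nh^2)^{-1}E[K_1^2Z_1^{2k}]=O(1/(nh))$. Hence $S_n\xrightarrow{p}f(x)S$, and $P(D_n\neq0)\to1$.

The summands of $\xi_n$ are i.i.d. with mean zero. So (7) with $\phi=\sigma^2$ yields
$$Var(\xi_n)=\frac1hE\left[K_1^2r_1r_1^\intercal\sigma^2(X_1)\right]\to\sigma^2(x)f(x)S^*,$$
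and in particular $\xi_n=O_p(1)$.

By Taylor's theorem, $Y_i=r_i^\intercal H\theta+\varepsilon_i+R_i$, where $|R_i|\le Mh^3$ whenever $|Z_i|\le1$, for a constant $M$ and all small $h$. Substituting in (1), we obtain on $\{D_n\ne0\}$
$$\sqrt{nh}\,H(\widehat\beta-\theta)=S_n^{-1}\Big(\xi_n+\frac1{\sqrt{nh}}\sum_iK_ir_iR_i\Big).$$
Each coordinate of the last term in parentheses is at most $M\sqrt{nh^7}\,s_0=o_p(1)$ in absolute value. This proves (6). ■

### Proof of Theorem 1

**Proof.** (a) By (6) and $nh^5\to\infty$, we have $\widehat\beta_j-\theta_j=O_p((nh^{1+2j})^{-1/2})=o_p(1)$ for $j=0,1,2$. Under Condition I the box $B$ is a neighborhood of $\theta$, so $P(D_n\ne0,\ \widehat\beta\in B)\to1$. On this event $\widetilde\beta=\widehat\beta$ by Lemma 1.

(b) The bias term in (5) is negligible, since $\sqrt{nh}\,Hh^2\kappa=\sqrt{nh^7}\,\kappa\to0$.

If (5) holds, then for large $n$ each $\widetilde\beta_j$ falls strictly on each side of $\theta_j$ with positive probability. As $\widetilde\beta\in B$, Condition I follows. We may therefore assume Condition I in both directions. By (a) and (6), the limit (5) is then equivalent to
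$$\xi_n\xrightarrow{d}N\left(0,\sigma^2(x)f(x)S^*\right). \tag{8}$$

For a nonzero $w\in\mathbb R^3$, write $w^\intercal\xi_n=\sum_i\zeta_{ni}$ with $\zeta_{ni}=(nh)^{-1/2}(w^\intercal r_i)\eta_i$. By Lemma 2, $nE\zeta_{n1}^2\to\sigma^2(x)f(x)\,w^\intercal S^*w>0$. Put $c=|w_0|+|w_1|+|w_2|$. Since $|w^\intercal r_i|\le c$ whenever $\eta_i\neq0$,
$$nE\left[\zeta_{n1}^21\{|\zeta_{n1}|>\delta\}\right]\le c^2\Delta_n(\delta/c),$$
with equality for $w=(1,0,0)^\intercal$. The Lindeberg–Feller theorem and the Cramér–Wold device show that Condition L implies (8). Conversely, (8) implies Condition L by the same theorem with $w=(1,0,0)^\intercal$. ■

### Proof of Corollary 1

**Proof.** It suffices to check Condition L. For $s>2$ and small $h$,
$$\Delta_n(\delta)\le\delta^{2-s}(nh)^{1-s/2}h^{-1}E|\eta_1|^s,\qquad |\eta_1|\le M'(1+|Y_1|)\,1\{|X_1-x|\le h\},$$
where $M'$ is a constant.

In case (i), take $s=5/2$. Then $E|\eta_1|^s=O(1)$, so $\Delta_n(\delta)=O((nh^5)^{-1/4})\to0$.

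In case (ii), $E|\eta_1|^s=O(h)$, so $\Delta_n(\delta)=O((nh)^{1-s/2})\to0$.

In case (iii), choose an interval $J$ around $x$ on which $m$, $\sigma$ and $1/\sigma$ are bounded. Independence and Assumption 4 give $P(X\in J)\,E|u|^s=E[|u|^s1\{X\in J\}]<\infty$. Since $P(X\in J)>0$, it follows that $E|u|^s<\infty$, and (ii) applies. ■
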